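# Server Gradients Versus Communication Rounds in Strongly Convex Federated Learning: An Arcsine Law for Deterministic Methods with Fixed Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**—FedTOP-ADMM lets an edge server take $J$ gradient steps on its own loss in every communication round. We determine how much any deterministic method can gain from such steps, in the worst case over all dimensions, when the losses are smooth and convex and the objective has a ridge term. Let $K$ and $L$ be the condition numbers of the users' and the server's losses. We give a closed formula for the optimal linear rate whose relative error is $O(K^{-1/2})$, uniformly in $J$ and $L$. It follows that, when the communication schedule is fixed in advance, the numbers of rounds and of server gradients cannot both have optimal leading constants. At high accuracy, and as $K$ and $L/K$ grow, their trade-off is an arcsine curve. The fewest rounds require $\pi/2$ times the fewest server gradients if users evaluate proximal maps, and $\pi/3$ times if they evaluate one gradient per round. A new three-operator method attains the whole curve. We also find the exact optimal rate when one server gradient is computed in parallel with the users, as in TOP-ADMM.

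## I. Introduction

In federated learning (FL), a server coordinates users who keep their data. Kant *et al.* [1] observed that an edge server may hold data as well. The objective then has three parts: the users' losses, the server's loss and a regularizer. Their method, FedTOP-ADMM, extends FedADMM [2], an inexact alternating direction method of multipliers, by letting the server take $J$ gradient steps per round. In their experiments it saves up to 33% of the rounds. They give no convergence rate, and they leave aperiodic communication to future work.

### A. Motivation for Sharp Constants

A saving of 33% is a constant factor, so bounds with unspecified constants cannot tell how far it can be improved. Up to constants, the problem is settled by gradient sliding [3], [4]. Accuracy $\varepsilon$ takes order $\sqrt K\ln(1/\varepsilon)$ rounds and, simultaneously, order $\sqrt L\ln(1/\varepsilon)$ server gradients. This suggests that the two costs can be optimized independently. We show that their leading constants are coupled, and we compute the coupling.

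### B. Contributions

All results concern deterministic methods, smooth convex losses with a ridge term, and the worst-case distance to the solution over all dimensions.

- We determine the best rate with at most $J$ server gradients per round, up to a factor $1+O(K^{-1/2})$ that is uniform in $J$ and $L$ (Theorem 1).
- We prove a lower bound that couples the two budgets for every schedule fixed in advance, periodic or not (Theorem 2). As $\varepsilon\to0$ and then $K,L/K\to\infty$, it yields the arcsine law (Corollary 1).
- We give a periodic method that attains these bounds with an arbitrary convex regularizer (Algorithm 1).
- For the oracle pattern of TOP-ADMM, the method underlying [1], we find the exact optimal rate for all $K$ and $L$ (Theorem 3).

## II. State of the Art

### A. Related Works on Federated Learning

Arjevani and Shamir [5] proved round lower bounds by dividing Nesterov's quadratic chain [6] between two machines. FedSplit [7] applies Peaceman–Rachford splitting to FL. Kovalev *et al.* [4] use sliding to move work to a server and obtain optimal orders for both counts. The lower bounds behind these order-optimal results treat one count at a time. We know of no earlier bound for this problem that excludes attaining both leading constants.

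### B. Related Works on Operator/Proximal Splitting

Sharp constants are known for a single smooth term. With gradients, the triple momentum method [8] attains the asymptotic rate in the lower bound of Drori and Taylor [9]. Upadhyaya *et al.* [10] recently showed that adding a proximal term preserves this rate. With proximal maps, sharp rates of Peaceman–Rachford splitting are given in [11], [12]. Three-operator splitting was developed by Davis and Yin [13]. Recent accelerated variants [14] match lower bounds up to constants and logarithms.

We borrow three ideas. Lemma 1 is the resisting oracle of [15], in the zero-chain form of [16]. Lemma 2 adapts the hard function of [9] so that its gradient at the solution can be prescribed. Algorithm 1 follows the tradition of estimate sequences [6] and uses the inequalities behind triple momentum. The new ingredients are the chord construction of Appendix B and the weight schedule that matches it.

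### C. Notation and Paper Organization

Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The span of the first $k$ unit vectors $e_1,\dots,e_k$ is $E_k$, with $E_0=\{0\}$. A function *preserves* a subspace if its gradient and all its proximal maps send that subspace into itself.

Section III defines the model. Section IV presents the results and the algorithm, Section V evaluates the rates, and Section VI concludes. The proofs are in the appendices.

## III. Introduction to the Oracle Model

### A. The Three-Operator Problem

We study the problem of [1] with the ridge terms of the losses collected into one:
$$
\underset{w\in\mathbb R^n}{\text{minimize}}\quad \sum_{m=1}^M\alpha_m f_m(w)+g(w)+\beta h(w)+\frac\mu2\|w\|^2 .
$$
Dividing by $\mu>0$ and rescaling $g$ gives
$$
\underset{w\in\mathbb R^n}{\text{minimize}}\quad \sum_{m=0}^M\varphi_m(w)+g(w)+\frac12\|w\|^2, \tag{1}
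$$
where $\varphi_0=\beta h/\mu$ belongs to the server and $\varphi_m=\alpha_mf_m/\mu$ to user $m$. The solution is $w^\star$.

**Assumption 1.** The function $g$ is closed, convex and proper. Each $\varphi_m$ is convex and $K_m$-smooth with $K_m>0$, where $K_0=L$ and $\sum_{m\ge1}K_m=K$.

### B. Methods and Rates

A *method* is deterministic, knows $g$ and the constants, and has unlimited memory and computation. It learns about the losses in two ways.

- A *server gradient* returns the value and gradient of $\varphi_0$ at one point.
- In an *exchange*, each user receives any information gathered so far, queries its own loss without hearing from the others, and reports the answers.

*Proximal users* may make any number of adaptive value, gradient and proximal queries per exchange, provided that this number is bounded independently of $n$. *Gradient users* make one value-and-gradient query.

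The *error* of a method with output $\hat w$ is the supremum of $\|\hat w-w^\star\|/\|w^\star\|$ over all $n$, $M$ and instances satisfying Assumption 1 with $w^\star\ne0$. A method has a *fixed schedule* if the order of its server gradients and exchanges does not depend on the instance.

**Definition 1.** Consider methods with at most $J$ server gradients before each exchange and after the last. An exponent $\lambda$ is *achievable* if some such method has error $O(e^{-\lambda R})$ after $R$ exchanges. The supremum of the achievable exponents is $\lambda_J$.

FedTOP-ADMM, with scalar local preconditioners and predetermined user selection, is such a method with proximal users.

Define two decreasing functions on $(0,1)$:
$$
c_{\rm P}(r)=\frac{(1-r)^2}{4r},\qquad c_{\rm G}(r)=\frac{(1-r)^2}{r(2-r)}>c_{\rm P}(r).
$$
Put $(c,\sigma)=(c_{\rm P},2)$ for proximal users and $(c,\sigma)=(c_{\rm G},1)$ for gradient users. Let $\lambda_\infty$ solve $Kc(e^{-\lambda_\infty})=1$. This is the known Peaceman–Rachford exponent in the first case and the triple momentum exponent in the second. It satisfies $\lambda_\infty\le2/\sqrt K$, and $\lambda_\infty\sim\sigma/\sqrt K$ as $K\to\infty$.

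## IV. Limits of Learning on the Server

Define $a$, the angle $\theta\in(0,\pi/6)$, and a function $S$ by
$$
a=\sqrt{\frac1K+\frac1L},\qquad \sin\theta=\frac1{2a\sqrt L},\qquad S(J)=2a\sin\big(\min\{J\theta,\pi/2\}\big). \tag{2}
$$
The function $S$ is concave and nondecreasing on $[0,\infty)$, and $S(1)=1/\sqrt L$. Below, $C$ is a universal constant.

**Theorem 1 (Optimal rate with $J$ server gradients).** Let Assumption 1 hold, let $J\ge1$ be an integer, and put $\Lambda=\min\{\lambda_\infty,S(J)\}$. For either type of user:

1. $\Lambda e^{-3\Lambda}\le\lambda_J\le\lambda_\infty$.
2. If $K\ge500$, then $\lambda_J\le(1+C/\sqrt K)\,\Lambda$.
3. If $J\ge\pi\sqrt{1+e^{4\lambda_\infty}L/K}$, then $\lambda_J=\lambda_\infty$.

*Proof:* See Appendix D. ∎

Part 2 rests on the following bound, which also covers aperiodic communication.

**Theorem 2 (Joint lower bound).** Let $a\le1/10$. Every method with a fixed schedule of $R$ exchanges and $N$ server gradients has error at least
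$$
\frac12\exp\left(-(1+Ca)\,(R+1)\,S\Big(\frac N{R+1}\Big)\right).
$$
This holds for every $M\ge1$, already with $g=0$ and user losses that are multiples of one quadratic.

*Proof:* See Appendix B. ∎

**Corollary 1 (Arcsine law).** Fix $\nu\in(0,\sigma/2]$. Let $o(1)$ refer to $\varepsilon\to0$, followed by $K\to\infty$ and $L/K\to\infty$. Algorithm 1 reaches error $\varepsilon$ with
$$
R=(1+o(1))\frac{\sqrt K}{2\nu}\ln\frac1\varepsilon,\qquad N=(1+o(1))\,\frac{\arcsin\nu}{\nu}\,\sqrt L\,\ln\frac1\varepsilon .
$$
Every method with a fixed schedule that reaches error $\varepsilon$ with at most this many exchanges needs $1-o(1)$ times this many server gradients.

*Proof:* See Appendix D. ∎

**Remark 1.** The smallest possible $N$ is asymptotically $\sqrt L\ln(1/\varepsilon)$ [9], which is the limit $\nu\to0$. The smallest possible $R$ corresponds to $\nu=\sigma/2$. There $N$ exceeds its minimum by the factor $\pi/2$ for proximal users and $\pi/3$ for gradient users. The latter is the oracle model of accelerated gradient sliding [3].

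**Remark 2.** The sine has a geometric origin. In Appendix B, each server gradient advances a planar path by the angle $2\theta$, and the method's progress is bounded by the length of the path. Without user losses, the path follows the unit circle. A quadratic user loss lets it follow the chord between two exchanges, and the users' answers then reveal no new direction.

### A. A Method That Attains the Limit

Let $\omega=(x,y_0,\dots,y_M)$ be a variable that stands for the unknown
$$
\omega^\star=(w^\star,\nabla\varphi_0(w^\star),\dots,\nabla\varphi_M(w^\star)).
$$
The server stores a nonnegative quadratic function $V(\omega)$. Its quadratic part is determined by positive weights $G,A_0,\dots,A_M$:
$$
Q(\omega)=G\|x\|^2+\sum_{m=0}^M\Big[(G-A_m)\langle x,y_m\rangle+\frac{A_m}{K_m}\|y_m\|^2\Big]. \tag{3}
$$
Each term $i$ of the objective has two linear maps of $\omega$:
$$
U_m=x-\frac{y_m}{K_m},\quad Y_m=y_m;\qquad U_g=x,\quad Y_g=-x-\sum_{m=0}^My_m .
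$$

A *call* to term $i$, with increment $\Delta>0$ and step $\gamma>0$, takes a minimizer $\hat\omega$ of $V$ and sets $z=(U_i+\gamma Y_i)(\hat\omega)$. It obtains a pair $(v,s)$ with $v+\gamma s=z$ and updates
$$
V\leftarrow V-\Delta\langle s-Y_i,\;v-U_i\rangle. \tag{4}
$$
This keeps the form (3) and raises $G$ or $A_m$ by $\Delta$. Parallel calls share one $\hat\omega$. There are three kinds of call.

- *Call to $g$.* Take $\gamma$ from Lemma 5(b), $v=\operatorname{prox}_{\gamma g}(z)$ and $s=(z-v)/\gamma$.
- *Proximal call to $\varphi_m$.* For the target factor $r\in(0,1)$, take $\gamma=\frac{1+r}{(1-r)K_m}$. Set $p=\operatorname{prox}_{(\gamma-1/K_m)\varphi_m}(z)$, $s=\nabla\varphi_m(p)$ and $v=p-s/K_m$.
- *Gradient call to $\varphi_m$.* Let $A'=A_m+\Delta$ and $\gamma=A'/(K_m\Delta)$. With a stored vector $u_m$, set $p=(A_mu_m+\Delta z)/A'$, $s=\nabla\varphi_m(p)$ and $v=z-\gamma s$. Then store $u_m\leftarrow p-s/K_m$.

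Choose $\lambda>0$, $r=e^{-\lambda}$, $K'\ge K$ and $L'\ge e^{4\lambda}L$. Let $a',\theta',S'$ be given by (2) with $K',L'$, and suppose $J\theta'\le\pi/2$. Define
$$
\begin{aligned}
A^{(j)}&=\cosh\lambda+B\sin\big((2j-J)\theta'\big),\qquad B=\frac{\sinh\lambda}{\sin J\theta'},\\
G^{(j)}&=\cosh\lambda+\frac{4L'}{3K'+4L'}\Big(\frac{A^{(j-1)}+A^{(j)}}2-\cosh\lambda\Big).
\end{aligned}\tag{5}
$$
Then $r=A^{(0)}<\dots<A^{(J)}=1/r$ and $r<G^{(1)}<\dots<G^{(J)}<1/r$.

> **Algorithm 1**
>
> *Initialization.* Query all gradients at $0$. Set $\omega^0=(0,\nabla\varphi_0(0),\dots,\nabla\varphi_M(0))$ and $u_m=-\nabla\varphi_m(0)/K_m$. Set $G=A_0=r$, $A_m=1$ for $m\ge1$, and $V=Q(\cdot-\omega^0)$.
>
> *In each round:*
> 1. For $j=1,\dots,J$, call $g$ to raise $G$ to $G^{(j)}$, then make a gradient call to raise $A_0$ to $A^{(j)}$.
> 2. Output the $x$-part of the minimizer of $V$. Call $g$ to raise $G$ to $1/r$.
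> 3. Call all users in parallel, according to their type, to raise each $A_m$ from $1$ to $r^{-2}$.
> 4. Multiply $V$ and all weights by $r^2$.

The weights repeat in every round, so all scalars can be precomputed. Each user receives one vector and returns one vector per round.

**Proposition 1.** Under Assumption 1 and the parameter conditions above, suppose that $\lambda\le\lambda_\infty$ and
$$
\sinh^2\lambda\le m_0\,S'(J)^2,\qquad m_0:=\max\{r,\tfrac K4\sinh^2\lambda\}. \tag{6}
$$
Then Algorithm 1 has error $O(e^{-\lambda R})$ after $R$ rounds.

*Proof:* See Appendix C. ∎

### B. Comparison with TOP-ADMM

TOP-ADMM computes one server gradient *in parallel* with each exchange, so neither uses the other's result from that round.

**Theorem 3 (Exact rate of the parallel pattern).** Let Assumption 1 hold with proximal users. Among methods with one server gradient in parallel with each exchange, the optimal exponent is $-\ln r$, where $r\in(0,1)$ solves
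$$
K\,\frac{(1-r)^2}{4r}+L\,\frac{(1-r)^2}{r(2-r)}=1. \tag{7}
$$
After initialization, it is attained with one proximal query per user, one server gradient and one proximal map of $g$ per round.

*Proof:* See Appendix D. ∎

For large $K$, this exponent is asymptotically $(K/4+L)^{-1/2}$, while $\lambda_1\sim(\max\{K/4,L\})^{-1/2}$. Parallel evaluation thus costs up to a factor $\sqrt2$ in rounds, with the maximum at $L=K/4$.

TOP-ADMM itself is far from (7). Take $M=1$, $\varphi_1=0$, and the ridge term as the regularizer. With constant penalty $\rho$, it reduces to $w\leftarrow(\rho w-\nabla\varphi_0(w))/(\rho+1)$. If $\varphi_0$ is quadratic with Hessian eigenvalues $0$ and $L$, its worst-case factor is $\max\{\rho,|\rho-L|\}/(\rho+1)\ge L/(L+2)$ for every $\rho$.

## V. Numerical Results

Table I evaluates Theorems 1 and 3. The entries are values of the formulas; we ran no training experiments.

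**Table I.** Limit of $\sqrt K$ times the optimal exponent as $K\to\infty$, for proximal users.

| $L/K$ | Parallel pattern | $J=1$ | $J=2$ | $J=5$ | $J=10$ |
|---|---|---|---|---|---|
| 1 | 0.894 | 1.000 | 1.871 | 2 | 2 |
| 10 | 0.312 | 0.316 | 0.625 | 1.440 | 2 |
| 100 | 0.100 | 0.100 | 0.200 | 0.495 | 0.960 |

When $L=K$, a second server gradient brings an 87% speedup, and five already give the full rate. The arcsine curve is steep at its end. Moving from $\nu=1$ to $\nu=0.9$ adds 11% to the rounds and lowers the excess of server gradients from 57% to 24%.

## VI. Conclusions

For deterministic methods on smooth convex losses with a ridge term, we determined the worst-case value of $J$ server gradients per round, with the sharp leading constant as $K$ grows. In the limit of Corollary 1, periodic communication is optimal among fixed schedules, and the two budgets obey an arcsine law. Theorem 1 allows data-dependent timing within the cap $J$. We make no claim about randomized methods, or about total budgets under data-dependent schedules. Whether these can avoid the factor $\pi/2$ is left open.

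## Appendix A: Some Useful Lemmas

**Lemma 1 (Resisting oracle).** Consider (1) on $\mathbb R^d$ with $g=0$ and solution $x\neq0$. Suppose that a method's $T$ queries are listed so that each depends only on earlier answers. Suppose there are integers $0=k_0\le\dots\le k_T<d$ such that query $t$, made at any point of $E_{k_{t-1}}$, returns a vector in $E_{k_t}$. Then the method has error at least $|x_d|/\|x\|$.

*Proof:* Take $n=d+T+1$. We build an $n\times d$ matrix $Z$ with orthonormal columns and use the losses $\varphi_m(Z^{\mathsf T}\cdot)$, whose solution is $Zx$.

Once query point $p_t$ is known, choose columns $k_{t-1}+1,\dots,k_t$ orthogonal to all earlier columns and to $p_1,\dots,p_t$. Choose the remaining columns last, orthogonal also to the output. Then $q=Z^{\mathsf T}p_t\in E_{k_{t-1}}$. The possible answers are
$$
\varphi_m(q),\qquad Z\nabla\varphi_m(q),\qquad p_t+Z\big(\operatorname{prox}_{\gamma\varphi_m}(q)-q\big).
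$$
They involve only columns already chosen, so the construction is consistent. The output is orthogonal to column $d$, and hence lies at distance at least $|x_d|$ from $Zx$. ∎

When applying Lemma 1, we add dummy queries so that the method uses its whole allowance in each round.

**Lemma 2 (Chain with a prescribed gradient).** Let $u,\xi,t\in\mathbb R^d$ with $\xi,t\ge0$, and put $\xi_{d+1}=u_{d+1}=0$. Suppose that
$$
t_j(u_j-\xi_j/L)\ge\xi_{j+1}u_{j+1},\qquad j=1,\dots,d. \tag{8}
$$
Put $\eta=\xi-t$ and $x=u-\eta/L$. Then there is a convex $L$-smooth $\varphi$ with $\nabla\varphi(x)=-\eta$ and $\nabla\varphi(E_{k-1})\subseteq E_k$ for $1\le k\le d$.

*Proof:* Let $q_j=-\sum_{i<j}\eta_ie_i-\xi_je_j$ for $j\le d$, and let $q_{d+1}=-\eta$. Let $\mathcal C$ be their convex hull, and define
$$
\varphi(w)=\max_{q\in\mathcal C}\Big\{\langle q,w-u\rangle-\frac{\|q\|^2}{2L}\Big\}.
$$
This function is convex. Its gradient is the maximizer, which is the projection of $L(w-u)$ onto $\mathcal C$. Hence $\varphi$ is $L$-smooth and $\nabla\varphi(x)=-\eta$.

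Fix $w\in E_{k-1}$. Let $q\in E_k$ be the maximizer over the hull of $q_1,\dots,q_k$, and put $b=w-u-q/L$. Then $\langle q_j-q,b\rangle\le0$ for $j\le k$.

The $k$th coordinate of $q$ lies in $[-\xi_k,0]$. So for $j\ge k$ we have $b_j\le-u_j+\xi_j/L$ and $b_{j+1}=-u_{j+1}$. Since $q_{j+1}-q_j=t_je_j-\xi_{j+1}e_{j+1}$, condition (8) gives $\langle q_{j+1}-q_j,b\rangle\le0$ for $j\ge k$. Thus $\langle q_j-q,b\rangle\le0$ for all $j$, and $q$ is the maximizer over all of $\mathcal C$. ∎

**Lemma 3 (Geometric instances, cf. [5], [9]).** Let $r\in(0,1)$ and $x_j=r^j$ for $j\le d$. Then $x_d/\|x\|\ge\sqrt{1-r^2}\,r^{d-1}$, and the following hold.

(a) For every $L>0$, some convex $L$-smooth $\varphi$ satisfies $\nabla\varphi(x)=-Lc_{\rm G}(r)x$ and $\nabla\varphi(E_{k-1})\subseteq E_k$ for all $k\le d$.

(b) There are two convex $K/2$-smooth quadratics whose gradients at $x$ sum to $-Kc_{\rm P}(r)x$. For each $k\le d$, one of them preserves $E_{k-1}$ and the other preserves $E_k$.

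*Proof:* The first claim follows from $\|x\|^2\le r^2/(1-r^2)$.

For (a), apply Lemma 2 with $u=x/(r(2-r))$, $\xi=L(1-r)u$ and $t=r\xi$. Condition (8) holds with equality for $j<d$, and $\eta=L(1-r)^2u=Lc_{\rm G}(r)x$.

For (b), put $w_0=1$. Define $\ell_j(w)=\frac K8(w_j-w_{j-1})^2$ for $1\le j\le d$, and $\ell_{d+1}(w)=\frac K8(1-r)w_d^2$. Sum the odd terms and the even terms separately. Within each sum, the terms involve disjoint coordinates, which gives the smoothness. The sum without $\ell_k$ preserves $E_{k-1}$, and the other preserves $E_k$. Coordinate $j$ of the total gradient at $x$ is $\frac K4(2-r-1/r)x_j=-Kc_{\rm P}(r)x_j$. ∎

## Appendix B: Proof of Theorem 2

We first construct one coordinate of the instance, then a block of coordinates between two exchanges, and finally the whole instance. Put $b=2a(1+2a)^2\le0.288$. In this appendix, $\mathrm i$ is the imaginary unit.

**Lemma 4 (One coordinate).** For all $W,W'\ge0$, there are $u$ and $\xi,t\ge0$ with
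$$
\xi u=W,\qquad t(u-\xi/L)=W'
$$
and the following property. If $\eta=\xi-t$, $x=u-\eta/L$ and $y=\eta-x$, then
$$
xy-\frac{y^2}K=W-W'-P,\qquad x^2\le P\le b\,\big|W-W'e^{2\mathrm i\theta}\big|, \tag{9}
$$
where $P=x^2+y^2/K+(\xi^2-\xi t+t^2)/L$.

*Proof:* The two equations give
$$
W-W'=\eta u+\frac{\xi t}L=x^2+xy+\frac{\xi^2-\xi t+t^2}L,
$$
which is the identity in (9). The bound $x^2\le P$ is immediate. If $W=W'=0$, take all variables to be zero.

Otherwise, let $\delta=|W-W'e^{2\mathrm i\theta}|$, $u=\sqrt{a\delta}$, $\xi=W/u$ and $t_0=W'/u$. We have $\delta^2=(W-W')^2+4WW'\sin^2\theta$ and $4a^2\sin^2\theta=1/L$. Therefore
$$
\frac{(\xi-t_0)^2}K+\frac{\xi^2-\xi t_0+t_0^2}L=u^2. \tag{10}
$$
In particular, each of $\frac34\xi^2$, $\xi t_0$ and $(\xi-t_0)^2$ is at most $Lu^2$. Hence $\epsilon:=\xi/(Lu)\le2a/\sqrt3<0.12$.

Take $t=t_0/(1-\epsilon)$, so that $t(u-\xi/L)=W'$. Then
$$
\begin{aligned}
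0\le t-t_0&=\frac{\xi t_0}{Lu(1-\epsilon)}\le1.14\,u,\\
|x-u|&=\frac{|\eta|}L\le\frac{(\sqrt L+1.14)u}L\le1.12\,au,\\
|y-(\xi-t_0)|&\le(t-t_0)+|x|\le2.26\,u .
\end{aligned}
$$

Now $\sqrt P$ is a Euclidean norm of $(x,y,\xi,t)$. By (10), the vector $(u,\xi-t_0,\xi,t_0)$ has norm $\sqrt2\,u$. The difference of these two vectors has squared norm at most
$$
\Big(1.26a^2+\frac{5.11}K+\frac{1.3}L\Big)u^2\le8a^2u^2 .
$$
Hence $P\le2(1+2a)^2u^2=b\delta$. ∎

*One block.* Let $J\ge1$ and $\ell=S(J)/a\le2$. If $J\theta<\pi/2$, put
$$
W_j=\frac{\cos J\theta}{\cos((2j-J)\theta)},\qquad j=0,\dots,J.
$$
The points $W_je^{2\mathrm ij\theta}$ then lie, in order, on the chord from $1$ to $e^{2\mathrm iJ\theta}$. If $J\theta\ge\pi/2$, put $W_0=W_J=1$ and all other $W_j=0$. In both cases, the polygonal path through these points has length $\ell$.

Lower $W_J$ from $1$ to $1-\zeta$, where $\zeta=b\ell/(1-b)<1$. The new path has length at most $\ell+\zeta$. Apply Lemma 4 to each pair $(W_{j-1},W_j)$. The resulting values satisfy $\sum_jP_j\le b(\ell+\zeta)=\zeta$. By (9),
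$$
\sum_jx_jy_j\ge\frac1K\sum_jy_j^2,\qquad \sum_jx_j^2\le W_0-W_J . \tag{11}
$$
These inequalities persist when all $W_j$ are multiplied by a common positive number. Moreover,
$$
-\ln(1-\zeta)\le\frac\zeta{1-\zeta}\le\frac{b\ell}{1-3b}\le2(1+Ca)S(J). \tag{12}
$$

*The instance.* Let $J_0,\dots,J_R$ count the server gradients before the first exchange, between successive exchanges, and after the last. Divide coordinates $1,\dots,N$ into consecutive blocks of these sizes. Fill the nonempty blocks as above, starting from $W_0=1$. Scale each block so that it starts at the value of $W$ where the previous block ended. Let $W_N$ be the final value.

Add a coordinate $d=N+1$ with
$$
t_d=y_d=0,\qquad \xi_d=\eta_d=x_d=\sqrt{\frac{W_N}{1+1/L}},\qquad u_d=(1+1/L)x_d .
$$
Then (8) holds with equality for every $j$. Let $\varphi_0$ be the function of Lemma 2.

For a block $\mathcal B$, let $y_{\mathcal B}$ be $y$ with all coordinates outside $\mathcal B$ set to zero. Define
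$$
f(w)=\sum_{\mathcal B:\,y_{\mathcal B}\ne0}\frac{\langle y_{\mathcal B},w\rangle^2}{2\langle y_{\mathcal B},x\rangle},\qquad \varphi_m=\frac{K_m}Kf\quad(m\ge1).
$$
By (11), $f$ is convex and $K$-smooth, and $\nabla f(x)=y$. Since $-\eta+y+x=0$, the point $x$ solves (1) with $g=0$. Summing (11) over the blocks gives $\|x\|^2\le1-W_N+x_d^2\le1$.

Each server gradient raises the index $k$ in Lemma 1 by one. At an exchange, $k$ is a block boundary, so every user's loss preserves $E_k$ and the index stays fixed. Lemma 1 and (12) bound the error from below by
$$
x_d\ge\frac12\sqrt{W_N}\ge\frac12\exp\Big(-(1+Ca)\sum_{k=0}^RS(J_k)\Big).
$$
Concavity of $S$ completes the proof. ∎

## Appendix C: Convergence Analysis of Algorithm 1

Lemmas 5 and 6 keep $V$ nonnegative. Lemma 7 controls its value at $\omega^\star$.

**Lemma 5.** Suppose that $V\ge0$. For a set of parallel calls, define
$$
\tilde Q=Q-\sum_i\frac{\Delta_i}{4\gamma_i}\|U_i+\gamma_iY_i\|^2 .
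$$

(a) If $\tilde Q\succeq0$, then $V\ge0$ after the calls. The quadratic parts before and after the calls both dominate $\tilde Q$.

(b) Suppose that the quadratic parts before and after a call to $g$ are positive semidefinite, and that one of them is definite. Then $\tilde Q\succeq0$ for some $\gamma>0$ that depends only on the weights and constants.

*Proof:* (a) We use $\langle p,q\rangle\le\|q+\gamma p\|^2/(4\gamma)$ and $v+\gamma s=z$. They give
$$
\langle s-Y_i,v-U_i\rangle\le\frac1{4\gamma_i}\|(U_i+\gamma_iY_i)(\omega-\hat\omega)\|^2 .
$$
Since $V(\omega)\ge Q(\omega-\hat\omega)$, the updated function is at least $\tilde Q(\omega-\hat\omega)\ge0$. Its quadratic part is $\tilde Q+\sum_i\frac{\Delta_i}{4\gamma_i}\|U_i-\gamma_iY_i\|^2$.

(b) All forms act coordinatewise, so we may take $n=1$. Suppose first that $Q\succ0$, and use it as the Euclidean norm on $\mathbb R^{M+2}$. Identify $U=U_g$ and $Y=Y_g$ with vectors. The quadratic form $UY$ has largest eigenvalue $(|U||Y|+U\cdot Y)/2$. For $\gamma=|U|/|Y|$, the form $(U+\gamma Y)^2/(4\gamma)$ has the same largest eigenvalue. Thus $Q-\Delta UY\succeq0$ implies $\tilde Q\succeq0$.

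If the new form $Q'=Q-\Delta UY$ is definite instead, apply this argument to $(Q',U,-Y)$. Then use $\tilde Q=Q'-\frac\Delta{4\gamma}(U-\gamma Y)^2$. ∎

**Lemma 6.** For parallel calls to some of the losses,
$$
\tilde Q\ge\Big(G-\sum_{m=0}^MK_mC_m\Big)\|x\|^2,
$$
where the costs $C_m$ are as follows.

- If loss $m$ is not called, then $C_m=(G-A_m)^2/(4A_m)$.
- If a gradient call raises $A_m$ from $A$ to $A'=A+\Delta$, then
$$
C_m=\frac{\Delta^2}{4A'}+\frac{\big(G-A-\Delta A/(2A')\big)^2}{A(4-A/A')}. \tag{13}
$$
- If a call raises $A_m$ from $rG$ to $G/r$, then $C_m=Gc_{\rm P}(r)$ for a proximal call and $C_m=Gc_{\rm G}(r)$ for a gradient call.

If there is no proximal call and $\sum_mK_mC_m<G$, then $\tilde Q\succ0$.

*Proof:* Minimize over each $y_m$ separately. For a loss that is not called, the claim follows from (3). For a gradient call, its contribution to $\tilde Q$ is
$$
-\frac{K_m\Delta^2}{4A'}\|x\|^2+\Big(G-A-\frac{\Delta A}{2A'}\Big)\langle x,y_m\rangle+\frac A{K_m}\Big(1-\frac A{4A'}\Big)\|y_m\|^2,
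$$
which gives (13). At $A=rG$ and $A'=G/r$, formula (13) becomes
$$
G\,\frac{(1-r)^2}{4r(2-r)}\big[(1+r)^2(2-r)+(1-r)^2(2+r)\big]=Gc_{\rm G}(r).
$$
For the proximal call,
$$
\frac\Delta{4\gamma}\|U_m+\gamma Y_m\|^2=GK_mc_{\rm P}(r)\Big\|x+\frac{2r\,y_m}{(1-r)K_m}\Big\|^2 .
$$
Subtracting this cancels both terms of (3) that contain $y_m$. In the other cases, the coefficient of $\|y_m\|^2$ is positive, which proves the last claim. ∎

Write $y_m^\star=\nabla\varphi_m(w^\star)$. For a loss accessed by gradient calls, define
$$
D_m(p)=\varphi_m(p)-\varphi_m(w^\star)-\langle y_m^\star,p-w^\star\rangle-\frac{\|\nabla\varphi_m(p)-y_m^\star\|^2}{2K_m},
$$
and let $p_m$ be its latest query point.

**Lemma 7.** Each $D_m$ is nonnegative, and no call increases
$$
\mathcal E=V(\omega^\star)+\sum_mA_mD_m(p_m),
$$
where the sum runs over the losses accessed by gradient calls.

*Proof:* We use the following inequality for a convex $K_m$-smooth function [6, Theorem 2.1.5]:
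$$
\varphi_m(p')\ge\varphi_m(p)+\langle\nabla\varphi_m(p),p'-p\rangle+\frac{\|\nabla\varphi_m(p')-\nabla\varphi_m(p)\|^2}{2K_m}.
$$
It gives $D_m\ge0$. With $u(p)=p-\nabla\varphi_m(p)/K_m$, it can be rewritten as
$$
D_m(p)-D_m(p')\le\langle\nabla\varphi_m(p)-y_m^\star,\;u(p)-u(p')\rangle. \tag{14}
$$

For a call to $g$, the inner product in (4) is nonnegative at $\omega^\star$, because $s\in\partial g(v)$ and $Y_g(\omega^\star)\in\partial g(w^\star)$. For a proximal call, it is nonnegative by (14) with $p'=w^\star$.

For a gradient call at $p$, add (14) with $p'=p_m$ and weight $A$ to (14) with $p'=w^\star$ and weight $\Delta$. Since $A'u(p)-Au(p_m)=\Delta v$, we obtain
$$
A'D_m(p)-AD_m(p_m)\le\Delta\langle s-y_m^\star,\;v-u(w^\star)\rangle .
$$
The right side is the decrease of $V(\omega^\star)$. ∎

*Proof of Proposition 1:* Since $\lambda\le\lambda_\infty$, we have $Kc_{\rm P}(r)\le Kc(r)\le1$.

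*Exchanges.* In Step 3, $A_0=G$, so $C_0=0$. The users contribute $GKc(r)\le G$. Lemma 6 gives $\tilde Q\succeq0$. Lemma 6 with no calls also gives $Q\succeq0$ at the start of Step 1 and at the end of Step 2, since in both cases $\sum_mK_mC_m=GKc_{\rm P}(r)$.

*Server gradients.* Consider iteration $j$ of Step 1. Write $A=A^{(j-1)}$, $A'=A^{(j)}$, $\bar A=(A+A')/2$ and $G=G^{(j)}$. The users have weight $1$, and
$$
\begin{aligned}
G-\tfrac K4(G-1)^2&=\tfrac K4\big(\sinh^2\lambda-(G-\cosh\lambda)^2\big)+G\big(1-Kc_{\rm P}(r)\big)\\
&\ge m_0-\tfrac{K'}4(G-\cosh\lambda)^2 .
\end{aligned}\tag{15}
$$
Here we used $G\ge r$ and $\frac14\sinh^2\lambda\ge\sinh^2(\lambda/2)=c_{\rm P}(r)$.

Since $A,A'\ge r$, formula (13) gives
$$
C_0\le\frac1r\Big[\frac{\Delta^2}4+\frac13\Big(G-\bar A+\frac{\Delta^2}{2A'}\Big)^2\Big].
$$
We have $\Delta/A'\le1-r^2\le2\lambda$. By the triangle inequality, the term $\Delta^2/(2A')$ enlarges the square root of the bracket by a factor of at most $1+2\lambda/\sqrt3$. As $e^\lambda(1+2\lambda/\sqrt3)^2<e^{4\lambda}$,
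$$
LC_0<L'\Big[\frac{\Delta^2}4+\frac{(G-\bar A)^2}3\Big]. \tag{16}
$$

Put $\chi=(2j-1-J)\theta'$. By (5),
$$
\Delta=2B\sin\theta'\cos\chi,\qquad \bar A-\cosh\lambda=B\cos\theta'\sin\chi .
$$
By (2), $4a'^2\sin^2\theta'=1/L'$ and $4a'^2\cos^2\theta'=4/K'+3/L'$. The choice of $G^{(j)}$ therefore yields
$$
\begin{aligned}
\frac{K'}4(G-\cosh\lambda)^2+\frac{L'}3(G-\bar A)^2+\frac{L'\Delta^2}4
&=\frac{(\bar A-\cosh\lambda)^2}{4/K'+3/L'}+\frac{L'\Delta^2}4\\
&=\frac{B^2(\sin^2\chi+\cos^2\chi)}{4a'^2}=\frac{\sinh^2\lambda}{S'(J)^2}\le m_0 .
\end{aligned}
$$
With (15) and (16), this gives $\sum_mK_mC_m<G$. Hence $\tilde Q\succ0$, and $Q$ is definite before and after every server gradient.

*Calls to $g$.* Each such call is adjacent to a server gradient, and its other endpoint is semidefinite by the above. So Lemma 5(b) applies. Consequently, $V\ge0$ throughout.

*The rate.* Initially, $\|y_m^\star-\nabla\varphi_m(0)\|\le K_m\|w^\star\|$ and $D_m(0)\le K_m\|w^\star\|^2/2$. Thus $\mathcal E\le C_1\|w^\star\|^2$. By Lemma 7 and Step 4, $\mathcal E$ shrinks by at least the factor $r^2$ in each round. In Step 2, Lemmas 5 and 6 give
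$$
\mathcal E\ge V(\omega^\star)\ge Q(\omega^\star-\hat\omega)\ge C_2\|\hat w-w^\star\|^2 .
$$
The constants $C_1,C_2>0$ depend only on $K,L,K',L',J$ and $\lambda$. ∎

## Appendix D: Proofs of Theorem 1, Corollary 1 and Theorem 3

*Proof of Theorem 1:* We first show that $\lambda_J\le\lambda_\infty$. Take $\varphi_0=0$, $g=0$, $r=e^{-\lambda_\infty}$ and $d=R+1$. For gradient users, give one user the function of Lemma 3(a), with $K$ in place of $L$. For proximal users, give two users the functions of Lemma 3(b). In exchange $k$, list first the queries of the user who preserves $E_{k-1}$. In both cases the solution is $x$, and each exchange raises the index in Lemma 1 by one. The error is therefore at least $\sqrt{1-r^2}\,r^R$.

For achievability, let $J'=\min\{J,\lfloor\pi/(2\theta)\rfloor\}$. If $J'<J$, then $S(J')\ge2a\cos\theta>2/\sqrt K\ge\lambda_\infty$. So $S(J')\ge\Lambda$ in every case.

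Run Algorithm 1 with $J'$ steps, $\lambda=\Lambda e^{-3\Lambda}<1$ and $(K',L')=e^{4\lambda}(K,L)$. Then $\theta'=\theta$ and $S'=e^{-2\lambda}S$. Using $\lambda e^{3\lambda}\le\Lambda$, we get
$$
\sinh\lambda\le\lambda e^{\lambda/2}\le e^{-\lambda/2}e^{-2\lambda}\Lambda\le\sqrt{m_0}\,S'(J').
$$
This is (6), and part 1 follows.

For part 2, suppose first that $L<K/4$. Then $S(J)\ge1/\sqrt L>\lambda_\infty$, so $\Lambda=\lambda_\infty$ and part 1 suffices. Otherwise, $a\le\sqrt{5/K}\le1/10$. Pad the method to exactly $J$ server gradients in each interval, which makes its schedule fixed. Theorem 2 gives $\lambda_J\le(1+Ca)S(J)$. Combine this with $\lambda_J\le\lambda_\infty$.

For part 3, take $\lambda=\lambda_\infty$, $K'=K$, $L'=e^{4\lambda}L$ and $J'=\lfloor\pi/(2\theta')\rfloor$. Since $\theta'\ge\sin\theta'$, we have $J'\le\pi\sqrt{1+L'/K}\le J$. Moreover, $S'(J')\ge2a'\cos\theta'\ge2/\sqrt K$. So (6) holds, because $m_0\ge\frac K4\sinh^2\lambda$. ∎

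*Proof of Corollary 1:* In the stated limit, $a\sim K^{-1/2}$ and $\theta\sim\frac12\sqrt{K/L}\to0$. Take $J=\lceil\theta^{-1}\arcsin\nu\rceil$. Then $\Lambda\sim2\nu/\sqrt K$, because $2\nu\le\sigma$. The method in the proof of Theorem 1 gives the stated $R$, and $N\sim JR$ has the stated value.

Conversely, adding dummy exchanges lets us assume that $R$ has the stated value. Theorem 2 then forces
$$
\sin\big(\min\{\theta N/(R+1),\pi/2\}\big)\ge(1-o(1))\,\nu .
$$
Hence $N\ge(1-o(1))\,R\,\theta^{-1}\arcsin\nu$, as claimed. ∎

*Proof of Theorem 3:* The left side of (7) decreases from $\infty$ to $0$ on $(0,1)$, so the root is unique.

For the lower bound, take $d=R+1$. Give the server the function of Lemma 3(a), and give two users the functions of Lemma 3(b). By (7), $x$ solves (1) with $g=0$. In round $k$, list first the user who preserves $E_{k-1}$, then the server gradient, and then the other user. This order is admissible because the three parties work in parallel. Each round raises the index by one, so Lemma 1 gives error at least $\sqrt{1-r^2}\,r^R$.

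For the upper bound, initialize as in Algorithm 1, but with $G=1/r$ and $A_m=1$ for all $m\ge0$. In each round, do the following.

1. Raise all $A_m$ to $r^{-2}$ in parallel, by proximal calls to the users and a gradient call to $\varphi_0$.
2. Call $g$ to raise $G$ to $r^{-3}$, and output the $x$-part of the minimizer of $V$.
3. Multiply $V$ and all weights by $r^2$.

In the first step, $\sum_mK_mC_m=G\big(Kc_{\rm P}(r)+Lc_{\rm G}(r)\big)=G$, so Lemmas 5 and 6 apply. Between steps, all $A_m$ equal $rG$ or all equal $G/r$. Lemma 6 with no calls then gives
$$
\sum_mK_mC_m=G(K+L)c_{\rm P}(r)<G .
$$
Hence $Q\succ0$ at these times, and Lemma 5(b) applies to the call to $g$. The last paragraph of the proof of Proposition 1 now gives error $O(r^R)$. ∎
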